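\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\Rn}[1]{\mathbb{R}^{#1}}
\newcommand{\sk}{\mathcal{S}}
\newcommand{\Jk}{\mathcal{J}_\kappa}
\newcommand{\co}{\operatorname{co}}

\begin{document}
\title{Torque-Level Attitude Synchronization in Networks with Switching Topology: the Critical Inertia Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study complete synchronization (of rotation matrices) and incomplete synchronization (of one body direction) for fully actuated rigid bodies in a directed network with switching topology. Each body measures its own angular velocity and the relative attitudes, or directions, of its neighbors. Its inertia is only known to lie between $J_0$ and $\kappa J_0$. We seek one controller that keeps the bodies close and synchronizes them from a region independent of the number of agents, of their inertias and of the uniformly rooted switching signal.
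Our main result concerns time-invariant, locally Lipschitz controllers, static or dynamic, which satisfy mild growth, stability and non-oscillation conditions. In this class, the complete problem is solvable if and only if $\kappa<2$, and an explicit static law solves it. The incomplete problem is not solvable for any $\kappa>1$. Neither problem is solvable for $\kappa>1$ if the controller is continuously differentiable with a Hurwitz linearization. In contrast, a H\"older continuous dynamic controller solves both problems for every $\kappa$. For small initial velocities, it covers any prescribed cone narrower than the one known for kinematic agents.
\end{abstract}

\section{Introduction}
Formations of satellites and other vehicles often have to agree on an attitude, or on a pointing direction, using only relative measurements. Their sensing graph changes with time and their size may grow. A guarantee is therefore most useful when the admissible initial conditions do not depend on the network.

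Such guarantees are available when the angular velocities are the inputs \cite{pbd,thunberg14,thunberg18}, and they build on convexity arguments for consensus \cite{moreau,lin}. Pereira, Boskos and Dimarogonas \cite{pbd} treat \emph{complete} synchronization in $\SO$ and \emph{incomplete} synchronization in $\mathbb{S}^2$ as one problem for unit vectors. Any number of agents that start in a cone of a fixed aperture remain there and synchronize. They leave open the extension to agents actuated by torques.

Torque laws are found, among others, in \cite{sarlette,pd,atp,bbt,abt}; see also the survey \cite{jin}. The energy arguments in \cite{pd,bbt} apply to fixed undirected graphs, and \cite{abt} lists directed and switching topologies as future work. For linear agents of order two or more, stability may be lost as the network grows \cite{tegling}. We are not aware of an earlier result that determines when a network-independent region exists for rigid bodies with uncertain inertia.

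In this paper, we answer this question for inertias that satisfy $J_0\le J_i\le\kappa J_0$. The values $\kappa>1$ for which one controller can confine and synchronize all uniformly rooted networks are as follows.
\begin{center}
\begin{tabular}{l|c|c}
Feedback & Complete & Incomplete\\ \hline
$C^1$, Hurwitz linearization & none & none\\
Locally Lipschitz & $\kappa<2$ & none\\
H\"older, exponent $1/3$ & all & all
\end{tabular}
\end{center}
The negative entries refer to time-invariant controllers of any finite order that satisfy Assumption~\ref{as:ctrl}. For such controllers, bodies that start at rest and arbitrarily close to each other can be driven to opposite attitudes, or directions, merely by reordering a directed cycle. The size of the cycle and the dwell time depend on the initial distance.

Two consequences deserve emphasis. First, Lipschitz feedback tolerates a relative error in the inertia exactly when that error is below one third, whatever the nominal inertia. Secondly, the two problems of \cite{pbd} separate at the torque level, and the incomplete one is the harder one.

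The obstruction is that a Lipschitz controller must begin to push before it can observe how the body responds. We show that an invariant set can withstand this only if its normals contain a sufficiently wide tetrahedron. The regular tetrahedron gives the value $\kappa=2$, and it also yields the control law for $\kappa<2$. The noncommutativity of rotations excludes boxes and prisms, as well as the endpoint $\kappa=2$.

Several tools are borrowed. Shrinking hulls serve as Lyapunov functions in \cite{moreau,lin}, and hulls other than the convex one appear in \cite{angeli}. Testing invariance with touching balls goes back to Bony \cite{bony}, and restrictions on the normals of invariant regions appear for diffusion systems in \cite{ccs}. We also use virtual attitudes \cite{atp}, fractional power feedback \cite{bb98}, the double cover of $\SO$ in the spirit of \cite{bb00}, and the standard device of treating position plus velocity as an additional agent.

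Sections~\ref{sec:not} and~\ref{sec:pre} contain notation and preliminary results. Section~\ref{sec:syn} formulates the problem and the control laws. Section~\ref{sec:ana} establishes the main theorems, and Section~\ref{sec:ex} gives examples.

\section{Notation}\label{sec:not}
The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, and $\co$ is the convex hull. For a unit vector $\nu$, $\Pi(\nu):=I-\nu\nu^T$. For $a,b\in\Rn3$, we write $\sk(a)b:=a\times b$ and $E(a):=\exp\sk(a)$. The rotation angle $d(R,R')$ of $R^TR'$ is a distance on $\SO$, invariant under left and right multiplication.

A symmetric positive definite $J_0\in\Rn{3\times3}$ and a number $\kappa\ge1$ are fixed, and
\begin{equation*}
\Jk:=\{J=J^T: J_0\le J\le\kappa J_0\},\quad \sigma:=\frac{\kappa-1}{\kappa+1}.
\end{equation*}
Thus $\sigma$ is the relative uncertainty about $\frac{\kappa+1}{2}J_0$, and $\kappa<2$ means $\sigma<\frac13$. We set $\ip ab_0:=\ip{a}{J_0^{-1}b}$. The associated norm is $\|\cdot\|_0$ and its unit sphere is $\Sigma$.

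\section{Preliminaries}\label{sec:pre}
The four propositions of this section are proved in Appendix~\ref{app:aux}. The first is a standard estimate for consensus systems (cf.\ \cite{moreau}).

\begin{defn}\label{def:root}
Piecewise constant gains $b_{ij}(t)\ge0$ on a finite node set are \emph{uniformly rooted} if there are $T,\delta>0$ with the following property. For each $t_0\ge0$, the digraph with edges $\{(i,j):\int_{t_0}^{t_0+T}b_{ij}\ge\delta\}$ has a root, i.e., a node that can be reached from all others.
\end{defn}

\begin{prop}\label{pr:col}
Let $b_{ij}$ be uniformly rooted and $\beta\ge0$. There are $T',\gamma>0$ and, for each $t_0\ge0$, a node $k$ such that every nonnegative, absolutely continuous solution of $\dot u_i\ge-\beta u_i+\sum_jb_{ij}u_j$ on $[t_0,t_0+T']$ satisfies
\begin{equation*}
\min\nolimits_i u_i(t_0+T')\ge\gamma u_k(t_0).
\end{equation*}
If all digraphs in Definition~\ref{def:root} have a root in a given set of nodes, then $k$ can be taken in that set.
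\end{prop}

The second is a form of Wielandt's inequality \cite{horn}. It measures how far an unknown inertia can deflect a torque.

\begin{prop}\label{pr:wie}
For all $\eta,u\in\Sigma$,
\begin{equation*}
\max_{J\in\Jk}\ip{\eta}{J^{-1}u}=\tfrac{\kappa+1}{2\kappa}\big(\ip\eta u_0+\sigma\big).
\end{equation*}
\end{prop}

The remaining two concern the normals of an open set, on whose boundary no regularity is assumed.

\begin{defn}\label{def:nor}
Let $O\subset\SO$ be open. A vector $\eta\in\Sigma$ is a \emph{normal} of $O$ at $R\notin O$ if, for some $r\in(0,1)$, the open $d$-ball with center $RE(-r\eta/\|\eta\|)$ and radius $r$ lies in $O$. The closure of the set of all normals is denoted by $\Lambda(O)$.
\end{defn}

By the first variation of the distance, if $\eta$ is a normal at $R$ and $\ip\eta\xi<0$, then
\begin{equation}\label{eq:in}
RE(s\xi+o(s))\in O\quad\text{for all small }s>0.
\end{equation}

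\begin{prop}\label{pr:open}
Let $O$ be a nonempty, proper, open subset of $\SO$. Then \emph{(a)} $\Lambda(O)$ is nonempty and has no isolated points; and \emph{(b)} if $a\ne0$ and $\ip\eta a\le0$ for all $\eta\in\Lambda(O)$, then $\Lambda(O)=\{\eta\in\Sigma:\ip\eta a=0\}$.
\end{prop}

Part (a) fails in $\Rn3$, as any polytope shows.

\begin{prop}\label{pr:gap}
Let $\sigma>0$, and let $\Lambda\subset\Sigma$ have no isolated points. Assume that, for every finite $A\subset\Lambda$,
\begin{equation}\label{eq:gap}
0\in\co A\quad\text{or}\quad\min\nolimits_{y\in\co A}\|y\|_0\ge\sigma .
\end{equation}
Then \emph{(a)} $\Lambda$ contains no antipodal pair; and \emph{(b)} if $\Lambda$ positively spans $\Rn3$, then $\sigma<\frac13$.
\end{prop}

\section{Synchronization}\label{sec:syn}
We consider $N$ rigid bodies with constant, unknown and possibly different inertias $J_i\in\Jk$,
\begin{equation}\label{eq:body}
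\dot R_i=R_i\sk(\omega_i),\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i .
\end{equation}
The network is given by piecewise constant gains $a_{ij}(t)\ge0$ with $\sum_ja_{ij}(t)=1$, where $a_{ii}>0$ is allowed. No dwell time is imposed. For instance, $a_{ij}$ may be the reciprocal of the number of neighbors of $i$ whenever $j$ is one of them. These gains are uniformly rooted if the graph is strongly connected at all times.

Agent $i$ measures $\omega_i$. When $a_{ij}>0$, it also measures $R_i^TR_j$ in the \emph{complete} case, and $R_i^TR_j\bar n$ in the \emph{incomplete} case, where $\bar n\in\mathbb{S}^2$ is a fixed body direction. Nothing else is exchanged. The disagreement $\theta$ and the kinematic law $h$ of \cite{pbd}, with unit weights, are
\begin{align*}
\theta(R,R')&:=d(R,R'), & h(Q)&:=\tfrac12\sk^{-1}(Q-Q^T),\\
\theta(R,R')&:=\arccos\ip{R\bar n}{R'\bar n}, & h(Q)&:=\bar n\times Q\bar n,
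\end{align*}
in the complete and incomplete cases, respectively. The agents \emph{synchronize} if there is a constant $R^\star$ such that $\theta(R^\star,R_i(t))\to0$ and $\omega_i(t)\to0$ for all $i$.

\begin{prob}\label{prob}
Given $J_0$ and $\kappa$, find one controller, used by all agents and with a prescribed initial state, for which the following holds. For every $\epsilon>0$ there is $\delta>0$ such that, for all $N$, all $J_i\in\Jk$, all uniformly rooted gains and all $\bar R\in\SO$, the conditions $\theta(\bar R,R_i(0))<\delta$ and $\|\omega_i(0)\|<\delta$ for all $i$ imply that \emph{i)} $\theta(\bar R,R_i(t))<\epsilon$ for all $i$ and $t\ge0$; and \emph{ii)} the agents synchronize.
\end{prob}

Our negative results restrict a controller only when $a_{ij}=1$ for some $j$. How it combines several neighbors is irrelevant. With $Q=R_i^TR_j$, it then reads
\begin{equation}\label{eq:ctrl}
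\tau_i=\tau(\omega_i,z_i,Q),\quad\dot z_i=Z(\omega_i,z_i,Q),\quad z_i(0)=0,
\end{equation}
where $z_i\in\Rn m$, and $m=0$ for a static law. In the incomplete case, $Q$ enters only through $Q\bar n$. An agent is \emph{at rest} if $\omega_i=0$ and $z_i=0$. A \emph{follower} is a single agent whose neighbor's attitude is a prescribed input.

\begin{assum}\label{as:ctrl}
\emph{(A1)} The maps $\tau$ and $Z$ are locally Lipschitz, vanish at $(0,0,I)$, and grow at most linearly in $(\omega,z)$.

\emph{(A2)} For each $J\in\Jk$, a follower with a constant input has a locally asymptotically stable equilibrium at $(\omega,z,Q)=(0,0,I)$, or at $(\omega,z,Q\bar n)=(0,0,\bar n)$ in the incomplete case.

\emph{(A3)} For constant $Q$, let $\dot z_Q=Z(0,z_Q,Q)$, $z_Q(0)=0$, and $\tau_Q(t):=\tau(0,z_Q(t),Q)$. If $\tau_Q\not\equiv0$ and $t_Q:=\inf\{t:\tau_Q(t)\neq0\}$, then $\tau_Q(t)/\|\tau_Q(t)\|_0$, where defined, has a limit $u(Q)$ as $t\downarrow t_Q$.
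\end{assum}

The signal $\tau_Q$ is the torque commanded while the body is clamped. Condition (A3) only forbids its direction to oscillate without a limit at the instant it is switched on. It holds for every static law and every real analytic controller.

\subsection{Complete synchronization with a static Lipschitz law}
Let $v_1,\dots,v_4$ be the images under $J_0^{1/2}$ of the vertices of a regular tetrahedron inscribed in $\mathbb{S}^2$. Then $v_k\in\Sigma$, $\sum_kv_k=0$ and $\ip{v_k}{v_l}_0=-\frac13$ for $k\neq l$. For a gain $g>0$, consider
\begin{equation}\label{eq:tet}
\begin{aligned}
\tau_i&=g\sum_{j}a_{ij}\sum_{k=1}^4 v_k\,\phi_k\big(\omega_i,h(R_i^TR_j)\big),\\
\phi_k(\omega,\xi)&:=\max\{0,\,-\ip{v_k}{\omega},\,\ip{v_k}{\xi-\omega}\}.
\end{aligned}
\end{equation}
The term of neighbor $j$ pushes $\omega_i$ toward the center of the smallest tetrahedron with normals $v_k$ that contains $0$, $\omega_i$ and $h(R_i^TR_j)$. The vectors $v_k$ are fixed in each body, so no common frame is needed.

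\subsection{Complete and incomplete synchronization with a H\"older law}
Each agent carries two virtual attitudes $X_i,Y_i\in\SO$ with $X_i(0)=Y_i(0)=R_i(0)$, and applies
\begin{equation}\label{eq:hol}
\begin{aligned}
\dot Y_i&=Y_i\sk\big(\textstyle\sum_ja_{ij}h(Y_i^TR_j)\big),\\
\dot X_i&=X_i\sk\big(h(X_i^TY_i)\big),\\
\tau_i&=-g\|e_i\|^{-2/3}e_i,\quad e_i:=\omega_i-h(R_i^TX_i),
\end{aligned}
\end{equation}
with $\tau_i=0$ when $e_i=0$. The agent stores $R_i^TX_i$ and $R_i^TY_i$, whose derivatives depend only on themselves and on its measurements.

We analyze \eqref{eq:hol} in the common framework of \cite{pbd}. In the incomplete case, let $\nu(R):=R\bar n$ and $\alpha^\star:=\frac\pi2$. In the complete case, let $\alpha^\star:=\frac\pi4$ and let $\nu(R)$ be a unit quaternion of $R$, chosen continuously in time and initially equal for $R_i,X_i,Y_i$. In both cases, $\dot\nu$ is linear in the angular velocity $\omega$, and $\|\dot\nu\|\le\|\omega\|$. If $\nu=\nu(R)$, $\nu'=\nu(R')$ and $\omega=h(R^TR')$, then $\|\omega\|\le2\|\nu'-\nu\|$ and $\dot\nu=w\Pi(\nu)\nu'$. Here $w=1$ in the incomplete case and $w=\ip\nu{\nu'}$ in the complete case. Hence, for any constant vector $c$,
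\begin{equation}\label{eq:cone}
\ip c{\dot\nu}=w\ip c{\nu'-\nu}+\tfrac w2\ip c\nu\|\nu'-\nu\|^2 .
\end{equation}

\section{Analysis}\label{sec:ana}
We first show that the two control laws solve Problem~\ref{prob}. Afterwards, we show that the range $\kappa<2$ cannot be enlarged under Assumption~\ref{as:ctrl}.

\begin{thm}\label{th:lip}
There are $c_1,c_2,c_3>0$, depending only on $J_0$, with the following property. Consider \eqref{eq:body} and \eqref{eq:tet} in the complete case, with $\kappa<2$ and $g\ge c_1/(2-\kappa)$. For $\bar R\in\SO$, let
\begin{equation*}
\Delta(t):=\max\nolimits_i\big(\theta(\bar R,R_i(t))+\|\omega_i(t)\|\big).
\end{equation*}
If $\Delta(0)\le c_2(2-\kappa)$, then \emph{i)} $\Delta(t)\le c_3\Delta(0)$ for all $t\ge0$, for any $N$, $J_i\in\Jk$ and gains; and \emph{ii)} for uniformly rooted gains, the agents synchronize exponentially, at a rate that may depend on the network.
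\end{thm}

\begin{proof}
Write $R_i=\bar RE(x_i)$ and $p_i:=x_i+\dot x_i$, and define
\begin{equation*}
s_{ijk}:=\max\{0,\ip{v_k}{x_i-p_i},\ip{v_k}{x_j-p_i}\}
\end{equation*}
and $r_{ij}:=\sum_ks_{ijk}$. Since $\sum_kv_k=0$,
\begin{equation}\label{eq:r}
|\ip{v_k}{x_i-p_i}|\le r_{ij},\qquad|\ip{v_k}{x_j-p_i}|\le r_{ij}.
\end{equation}
In particular, $x_i-p_i$ and $x_j-p_i$ are $O(r_{ij})$. All implied constants depend only on $J_0$.

Suppose that all $x_i$ and $p_i$ have norm at most $\rho\le1$. Then $\omega_i=p_i-x_i+O(\rho r_{ij})$ and $h(R_i^TR_j)=x_j-x_i+O(\rho r_{ij})$. Thus $\phi_k$ in \eqref{eq:tet} equals $s_{ijk}+O(\rho r_{ij})$. Moreover, $\ddot x_i=(I+O(\rho))J_i^{-1}\tau_i+O(\|\omega_i\|^2)$. Therefore
\begin{equation*}
\dot p_i=\sum_ja_{ij}\Big(gJ_i^{-1}\sum_ls_{ijl}v_l+O\big((1+g\rho)r_{ij}\big)\Big).
\end{equation*}
By Proposition~\ref{pr:wie}, $\ip{v_k}{J_i^{-1}v_k}\le1$, while
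\begin{equation*}
\ip{v_k}{J_i^{-1}v_l}\le-\mu\quad(k\ne l),\qquad\mu:=\tfrac{2-\kappa}{3\kappa}\in(0,\tfrac13].
\end{equation*}
So, for a constant $c\ge1$, the contribution of $j$ to $\ip{v_k}{\dot p_i}$ is at most $a_{ij}[2gs_{ijk}-g\mu r_{ij}+c(1+g\rho)r_{ij}]$. Taking $\rho=\mu/(2c)$ and $g\ge(2c+4)/\mu$ gives
\begin{equation}\label{eq:p}
\ip{v_k}{\dot p_i}\le\sum\nolimits_ja_{ij}\,(2g\,s_{ijk}-2r_{ij}).
\end{equation}

Let $H_k(t)$ be the maximum of $\ip{v_k}{\cdot}$ over the $2N$ points $x_i,p_i$. If it is attained at $x_i$, then $\ip{v_k}{\dot x_i}=\ip{v_k}{p_i-x_i}\le0$. If it is attained at $p_i$, then $s_{ijk}=0$ for all $j$, and \eqref{eq:p} is nonpositive. Hence each $H_k$ is nonincreasing, and the tetrahedra
\begin{equation*}
\mathcal T(t):=\{x:\ip{v_k}x\le H_k(t),\ k=1,\dots,4\},
\end{equation*}
which contain all $2N$ points, are nested. The points of $\mathcal T(0)$ have norm $O(\Delta(0))$, which is less than $\rho$ for a suitable $c_2$. The assumed bound therefore persists for all times, and \emph{i)} follows.

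For \emph{ii)}, fix $t_0$ and $k$. For $t\ge t_0$, the gaps $u_i:=H_k(t_0)-\ip{v_k}{x_i}$ and $u_i':=H_k(t_0)-\ip{v_k}{p_i}$ are nonnegative, and $s_{ijk}\le u_i'$. By \eqref{eq:r}, $2r_{ij}\ge u_i+u_j-2u_i'$. Thus \eqref{eq:p} yields
\begin{equation*}
\dot u_i=-u_i+u_i',\quad\dot u_i'\ge-(2g+2)u_i'+u_i+\sum\nolimits_ja_{ij}u_j .
\end{equation*}
The gains of this system on $2N$ nodes are uniformly rooted and do not depend on $k$. By Proposition~\ref{pr:col}, one point $y$ among $x_i(t_0),p_i(t_0)$ satisfies, for all $k$,
\begin{equation*}
H_k(t_0)-H_k(t_0+T')\ge\gamma\big(H_k(t_0)-\ip{v_k}y\big).
\end{equation*}
Summing over $k$ shows that $H:=\sum_kH_k\ge0$ obeys $H(t_0+T')\le(1-\gamma)H(t_0)$. The diameter of $\mathcal T(t)$ is proportional to $H(t)$, so the tetrahedra shrink exponentially to a point.
\end{proof}

\begin{thm}\label{th:hol}
Consider either case, any $\kappa\ge1$ and any $\alpha\in(0,\alpha^\star)$, and let $\chi:=(\kappa\|J_0\|\|J_0^{-1}\|)^{1/2}$. There is $g_0$, depending only on $J_0$, $\kappa$ and $\alpha$, such that the following holds for $g\ge g_0$. If, for some unit vector $\bar\nu$,
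\begin{equation*}
\ell_0:=\min_i\ip{\bar\nu}{\nu(R_i(0))}-\chi\max_i\|\omega_i(0)\|>\cos\alpha,
\end{equation*}
then every solution of \eqref{eq:body} and \eqref{eq:hol} \emph{i)} satisfies $\ip{\bar\nu}{\nu(R_i(t))}\ge\ell_0$ for all $i$ and $t\ge0$; and \emph{ii)} synchronizes if the gains are uniformly rooted.
\end{thm}

\begin{proof}
Let $\delta:=\chi\max_i\|\omega_i(0)\|<1$. Let $w_0:=1$ in the incomplete case and $w_0:=\cos2\alpha$ in the complete case. Set $c_0:=\frac12w_0\cos\alpha$, $\varepsilon:=c_0/8$ and $\mu:=w_0\varepsilon/4\le\frac1{64}$. Dropping the index $i$, denote
\begin{equation*}
x:=\|\nu(X)-\nu(R)\|,\quad y:=\|\nu(Y)-\nu(X)\|,
\end{equation*}
and $s:=x+y\le4$.

We first bound the tracking error. The function $W:=(\|J_0^{-1}\|\ip e{Je})^{1/2}$ satisfies $\|e\|\le W\le\chi\|e\|$, and $W(0)\le\delta$. Both $\omega$ and $\frac d{dt}h(R^TX)$ are $O(W+s)$. Hence, almost everywhere on $\{0<W\le3\}$,
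\begin{equation*}
\dot W\le-k_1gW^{1/3}+k_2(W+s),\qquad|\dot s|\le k_2,
\end{equation*}
with $k_1,k_2>0$ depending only on $J_0$ and $\kappa$. Where $\mu s^3<W\le3$, each of $W$, $s$ and $s^2$ is at most a fixed multiple of $W^{1/3}$. For large $g$, it follows that $\frac d{dt}(W-\mu s^3)\le-(W-\mu s^3)$ there. Consequently,
\begin{equation}\label{eq:e}
\|e\|\le W\le\mu s^3+\delta \exp(-t)\le2\quad\text{for all }t\ge0 .
\end{equation}

Next, let $c$ be a unit vector. Consider a time interval on which all $3N$ vectors $\nu(R_i),\nu(X_i),\nu(Y_i)$ satisfy $\ip c\nu\ge\cos\alpha$. All weights $w$ in \eqref{eq:cone} then lie in $[w_0,1]$. Define
\begin{align*}
\ell^R&:=\ip c{\nu(R)}-\delta \exp(-t),\\
\ell^X&:=\ip c{\nu(X)}-\varepsilon y^3-\delta \exp(-t),\\
\ell^Y&:=\ip c{\nu(Y)}-\delta \exp(-t).
\end{align*}
From \eqref{eq:cone}, \eqref{eq:e} and $|\dot y|\le2$, we obtain
\begin{align*}
\dot\ell^R&\ge w(\ell^X-\ell^R)+[w_0\varepsilon y^3+c_0x^2-\mu s^3],\\
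\dot\ell^X&\ge w'(\ell^Y-\ell^X)+[c_0y^2-\varepsilon y^3-6\varepsilon y^2],\\
\dot\ell_i^Y&\ge\textstyle\sum_ja_{ij}w_{ij}(\ell_j^R-\ell_i^Y).
\end{align*}
Both brackets are nonnegative, because $x,y\le2$ and $s^3\le4y^3+8x^2$. Thus the minimum $m_c(t)$ of these $3N$ functions is nonincreasing on the interval. For $c=\bar\nu$, we have $m_c(0)=\ell_0>\cos\alpha$. The interval therefore extends to all $t\ge0$, which proves \emph{i)}.

For \emph{ii)}, let $\Omega$ be the compact set of limit points of the $3N$ vectors as $t\to\infty$. Let $c^\star$ maximize $\psi(c):=\min_{\nu\in\Omega}\ip c\nu$ over unit vectors. Since $\psi(c^\star)\ge\ell_0$, for every $c$ near $c^\star$ the function $m_c$ is eventually nondecreasing. Its limit is at most $\psi(c)$.

For large $t_0$, we apply Proposition~\ref{pr:col} to the $3N$ gaps $\ell-m_c(t_0)$, with $\beta=1$. The edges $R_i\to X_i\to Y_i$ have gain $w_0$, and $Y_i\to R_j$ has gain $w_0a_{ij}$. On a window of length $T$, each $i$ has some $j$ with $\int a_{ij}\ge T/N$. Hence $R_k$ is a root whenever $k$ is a root of the original graph. We obtain an agent $k=k(t_0)$, independent of $c$, with
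\begin{equation*}
0\le\gamma\big(\ell_k^R(t_0)-m_c(t_0)\big)\le m_c(t_0+T')-m_c(t_0).
\end{equation*}
The right side tends to zero. Let $\nu^\star\in\Omega$ be a limit point of $\nu(R_{k(t_0)}(t_0))$. Then $\ip c{\nu^\star}=\lim m_c\le\psi(c)$, so $\psi(c)=\ip c{\nu^\star}$ for all $c$ near $c^\star$. The only local maximizer of $\ip c{\nu^\star}$ on the sphere is $\nu^\star$. Therefore $c^\star=\nu^\star$ and $\psi(c^\star)=1$, which means $\Omega=\{\nu^\star\}$. Finally, $s\to0$ and \eqref{eq:e} give $\omega_i\to0$.
\end{proof}

\begin{rem}
If $\kappa=1$, the smooth torque $\tau_i=\omega_i\times J_0\omega_i+J_0\big(\frac d{dt}h(R_i^TX_i)-e_i\big)$ gives $\dot e_i=-e_i$. The bound on $\|e\|$ in \eqref{eq:e} then holds, and so do the conclusions of Theorem~\ref{th:hol}.
\end{rem}

We now turn to the converse. Fix a controller satisfying (A1) and (A2), a number $\epsilon\in(0,1)$, and $V:=\{R:\theta(I,R)<\epsilon\}$.

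\begin{defn}
A finite network is \emph{elementary} if its inertias are in $\Jk$, all agents start at rest in $V$, all gains are $0$ or $1$, and there are finitely many switches. Let $C$ be the closure of the set of all $R$ such that $\theta(R,R_i(t))=0$ for some agent $i$ of some elementary network at some time $t$. Let $O\supset V$ be the interior of $C$.
\end{defn}

Denote by $\Phi_J(t,Q)$ the attitude at time $t$ of a follower with inertia $J$ that starts at rest at $I$ and has the constant input $Q$. The next two results are proved in Appendices~\ref{app:hull} and~\ref{app:cyc}.

\begin{prop}\label{pr:hull}
\emph{(a)} Let a follower with inertia in $\Jk$ start at rest in $V$, with a piecewise constant input $[0,T]\to C$. Then some agent of an elementary network first rests at the same attitude, and afterwards reproduces this trajectory with any prescribed uniform accuracy.
\emph{(b)} For all $J\in\Jk$ and $t\ge0$,
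\begin{equation}\label{eq:K}
R\in O,\ RQ\in O\ \Longrightarrow\ R\,\Phi_J(t,Q)\in O .
\end{equation}
\end{prop}

\begin{prop}\label{pr:cyc}
Let an elementary network and $T,\rho>0$ be given. There is an elementary network whose graph is at all times a directed cycle through all agents, and which contains, for each original agent, an agent with the same initial state whose state is $\rho$-close to it on $[0,T]$. The same holds with directed paths that end at an additional agent resting at $I$.
\end{prop}

The following result describes how a body leaves its state of rest. It is here that Lipschitz continuity is decisive.

\begin{prop}\label{pr:on}
Let (A1) and (A3) hold, and let $\tau_Q\not\equiv0$. There is $M(t)>0$, with $M(t)\to0$ as $t\downarrow t_Q$, such that for every $J\in\Jk$,
\begin{equation*}
\Phi_J(t,Q)=E\big(M(t)J^{-1}u(Q)+o(M(t))\big).
\end{equation*}
\end{prop}

\begin{proof}
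By uniqueness, the state is $(I,0,z_Q(t))$ up to time $t_Q$. For $t>t_Q$, let $\mu(t):=\int_{t_Q}^t\|\tau_Q\|_0>0$ and $f:=\|R-I\|+\|\omega\|+\|z-z_Q\|$. Near $t_Q$, Lipschitz continuity gives $f(t)\le L\mu(t)+L\int_{t_Q}^tf$ for some $L$. Since $\mu$ is nondecreasing, Gronwall's inequality yields $f=O(\mu)$. Hence
\begin{equation*}
J\omega(t)=\int_{t_Q}^t\tau_Q+O\Big(\int_{t_Q}^tf\Big)=\mu(t)\big(u(Q)+o(1)\big).
\end{equation*}
Integrating $\dot R=R\sk(\omega)$ gives the claim, with $M(t):=\int_{t_Q}^t\mu$.
\end{proof}

\begin{thm}\label{th:no}
Let the controller \eqref{eq:ctrl} satisfy (A1) and (A2), and assume one of the following:
\begin{enumerate}
\item the case is complete, $\kappa\ge2$, and (A3) holds;
\item the case is incomplete, $\kappa>1$, and (A3) holds;
\item $\kappa>1$, the maps $\tau,Z$ are $C^1$, and the linearization at the equilibrium in (A2) is Hurwitz for some $J\in\Jk$.
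\end{enumerate}
Let $\epsilon\in(0,1)$ and $R^\star\in\SO$. Then there are networks with inertias in $\Jk$, finitely many switches, and all agents initially at rest with $\theta(I,R_i(0))<\epsilon$, which behave as follows.

\emph{i)} The graph is always a directed cycle and, at some time, $\theta(I,R_i)<\epsilon$ and $\theta(R^\star,R_j)<\epsilon$ for two agents $i,j$.

\emph{ii)} In the complete case, a second network always has as its graph a directed path led by an agent resting at $I$, and the state $(R_j,\omega_j,z_j)$ of some agent does not converge to $(I,0,0)$.
\end{thm}

\begin{proof}
We claim that $O=\SO$. Suppose otherwise, so that Proposition~\ref{pr:open} applies to $\Lambda:=\Lambda(O)$.

Assume first that (A3) holds. Let $\eta$ be a normal at $R$, and let $Q$ satisfy $RQ\in O$ and $\tau_Q\not\equiv0$. We show that
\begin{equation}\label{eq:star}
\ip\eta{u(Q)}_0\le-\sigma .
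\end{equation}
If not, Proposition~\ref{pr:wie} gives $J\in\Jk$ with $\ip\eta{J^{-1}u(Q)}>0$. Put $R':=R\,\Phi_J(t,Q)^T$, with $t$ slightly larger than $t_Q$. Then $R'\in O$ by Proposition~\ref{pr:on} and \eqref{eq:in}, and $R'Q\in O$ because $O$ is open. By \eqref{eq:K}, $R=R'\Phi_J(t,Q)\in O$, which contradicts Definition~\ref{def:nor}.

Now let $A$ be a finite set of normals $\eta$, at points $R_\eta$, with $0\notin\co A$. Choose $\xi$ with $\ip\eta\xi<0$ for all $\eta\in A$. For small $s>0$, $Q:=E(s\xi)$ satisfies $R_\eta Q\in O$ for all $\eta\in A$. Attitudes at zero $\theta$-distance belong to $O$ together, so $\theta(I,Q)>0$. By (A2), a follower with input $Q$ must move when $s$ is small, and hence $\tau_Q\not\equiv0$. Thus \eqref{eq:star} holds on $A$ with one vector $u(Q)\in\Sigma$, and $\|y\|_0\ge\sigma$ on $\co A$. By approximation, \eqref{eq:gap} holds for all finite $A\subset\Lambda$.

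By Propositions~\ref{pr:open}(a) and~\ref{pr:gap}(a), $\Lambda$ has no antipodal pair. By Proposition~\ref{pr:open}(b), it then lies in no closed half-space through the origin, so it positively spans $\Rn3$. Under 1), Proposition~\ref{pr:gap}(b) contradicts $\sigma\ge\frac13$. Under 2), $OE(s\bar n)=O$ for all $s$. By \eqref{eq:in}, all normals are then orthogonal to $\bar n$, which contradicts positive spanning.

Assume now 3). Let $\eta$ be a normal at $R$. Take $\xi\ne0$ orthogonal to $\eta$ and, in the incomplete case, also to $\bar n$. For $Q=E(s\xi)$ and fixed $t$, we have $\Phi_J(t,Q)=E(sx_J(t)+o(s))$, where $x_J$ is the response of the linearized follower to the step $\xi$. If $\ip\eta{x_J(t)}>0$, then \eqref{eq:in} places both $R':=R\,\Phi_J(t,Q)^T$ and $R'Q$ in $O$ for small $s>0$. This again gives $R\in O$. The same applies to $-\xi$, so $\ip\eta{x_J(t)}=0$ for all $t$ and $J$.

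The clamped torque of the linearized controller is analytic in $t$ and independent of $J$. It is not identically zero, since otherwise $x_J\equiv0$, against the Hurwitz property. It therefore has an initial direction $u\in\Sigma$. The proof of Proposition~\ref{pr:on}, applied to the linear system, gives $\ip\eta{J^{-1}u}=0$ for all $J\in\Jk$. Proposition~\ref{pr:wie}, applied to $u$ and $-u$, forces $\sigma=0$. This contradiction proves the claim.

Since $C=\SO$, an agent of some elementary network comes within $\epsilon/2$ of $R^\star$. Adding an agent that rests at $I$ and applying Proposition~\ref{pr:cyc} proves \emph{i)}.

For \emph{ii)}, lift the attitudes to unit quaternions, starting near the identity quaternion $\mathbf 1$. The lifted follower with input $I$ has the asymptotically stable equilibria $(\pm\mathbf 1,0,0)$. Their regions of attraction $B_\pm$ are open and disjoint. Start a follower at rest at $I$, and apply the inputs $E(2\pi la/n)$, $l=1,\dots,n$, where $\|a\|=1$. By (A2), if $n$ is large and each input is held long enough, its lifted state ends in $B_-$. By Propositions~\ref{pr:hull}(a) and~\ref{pr:cyc}, an agent $j$ in a network of directed paths is in $B_-$ at some time $T$. From then on, use a path in which the neighbor of $j$ is the leader.

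Keep this switching signal and these inertias, and let the initial attitudes of all agents but the leader range over the connected set $V$. The lifted state of $j$ at time $T$ depends continuously on them. It lies in $B_-$ for the choice above, and in $B_+$ when all agents start at $I$. By connectedness, for some initial condition it lies in neither set.
\end{proof}

The law \eqref{eq:tet} satisfies (A1) and (A3) by inspection. It satisfies (A2) by Theorem~\ref{th:lip}, applied to one follower and a leader at rest. Theorems~\ref{th:lip} and~\ref{th:no} thus give our main result.

\begin{thm}\label{th:main}
Among the controllers that satisfy Assumption~\ref{as:ctrl}, Problem~\ref{prob} is solvable in the complete case if and only if $\kappa<2$. In the incomplete case, it is not solvable for any $\kappa>1$.
\end{thm}

\section{Examples}\label{sec:ex}
Suppose that each inertia lies between $0.7$ and $1.3$ times a common nominal matrix of arbitrary shape. Then $\kappa=13/7<2$, and \eqref{eq:tet} achieves complete synchronization from a region independent of the network.

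Consider next the usual law $\tau_i=-k_\omega\omega_i+k_R\sum_ja_{ij}h(R_i^TR_j)$, with $k_\omega,k_R>0$. In the complete case, its linearization $J\ddot x+k_\omega\dot x+k_Rx=0$ is Hurwitz. In the incomplete case, (A2) follows from LaSalle's principle with the energy $\frac12\ip\omega{J\omega}+k_R(1-\ip{\bar n}{Q\bar n})$. By Theorem~\ref{th:no}, this law solves neither problem for any $\kappa>1$, however large the damping.

Finally, for a general $J_0$, the set $\Jk$ may contain matrices that violate the triangle inequalities for principal moments. These are not the source of the obstruction. For $J_0=I$, the maximum in Proposition~\ref{pr:wie} is attained with the principal moments $(1,\kappa,\kappa)$. The proof of Theorem~\ref{th:no} then needs only physical bodies with these moments, which differ in the orientation of their symmetry axis in the body frame.

\section{Conclusions}
We extended network-independent attitude synchronization under switching topology to rigid bodies with uncertain inertia. A H\"older continuous controller handles every bounded uncertainty, for both complete and incomplete synchronization. For Lipschitz controllers satisfying Assumption~\ref{as:ctrl}, complete synchronization tolerates a relative uncertainty if and only if it is below one third, while incomplete synchronization tolerates none. We have not estimated the size of the destabilizing networks. It also remains open whether (A3) can be removed, and how a prescribed dwell time or an exchange of controller states changes the thresholds.

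\appendices
\section{Auxiliary results}\label{app:aux}

\begin{proof}[of Proposition~\ref{pr:col}]
The functions $U_i(t):=\exp(\beta(t-t_0))u_i(t)$ are nondecreasing. If $(i,j)$ is an edge for the window $[t,t+T]$, then $U_i(t+T)\ge\delta U_j(t)$. Let $n$ be the number of nodes, and choose a root for each of $n^2$ consecutive windows starting at $t_0$. Some node $k$ is chosen at least $n$ times. With $\delta_1:=\min\{1,\delta\}$, the sets
\begin{equation*}
K_l:=\{i:U_i(t_0+lT)\ge\delta_1^l\,u_k(t_0)\}
\end{equation*}
contain $k$ and increase with $l$. In a window with root $k$, an edge enters $K_l$ from outside, unless $K_l$ already contains all nodes. The tail of this edge belongs to $K_{l+1}$. Hence $K_{n^2}$ contains all nodes, and we take $T'=n^2T$ and $\gamma=\delta_1^{n^2}\exp(-\beta T')$.
\end{proof}

\begin{proof}[of Proposition~\ref{pr:wie}]
We have $J\in\Jk$ if and only if
\begin{equation*}
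J_0^{1/2}J^{-1}J_0^{1/2}=\tfrac{\kappa+1}{2\kappa}(I+\sigma B)
\end{equation*}
for some symmetric $B$ with $\|B\|\le1$. The vectors $J_0^{-1/2}\eta$ and $J_0^{-1/2}u$ have unit length, so $\ip{J_0^{-1/2}\eta}{BJ_0^{-1/2}u}\le1$. Equality holds when $B$ is a half-turn that exchanges them. Such a $B$ is symmetric, with eigenvalues $1,-1,-1$.
\end{proof}

\begin{proof}[of Proposition~\ref{pr:open}]
Let $D(R)$ be the $d$-distance from $R$ to the complement of $O$. Suppose that $0<D(R)<1$ and that $RE(\zeta)$, with $\|\zeta\|=D(R)$, is a nearest point of the complement. Then $\zeta/\|\zeta\|_0$ is a normal at that point. Such $R$ exist because $\SO$ is connected, so $\Lambda(O)\ne\emptyset$. The Lipschitz function $t\mapsto D(RE(ta))$ is bounded above by $d(E(ta),E(\zeta))$, with equality at $t=0$. Hence, whenever the derivative exists,
\begin{equation}\label{eq:D}
\tfrac d{dt}D(RE(ta))\big|_{t=0}=-\ip{\zeta/\|\zeta\|}{a}.
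\end{equation}

(a) An isolated point $\eta$ of $\Lambda(O)$ is itself a normal, at some $R_0$ and with some radius $r$. Let $\hat\eta:=\eta/\|\eta\|$. The point $R_1:=R_0E(-\frac r2\hat\eta)$ has $R_0$ as its only nearest point in the complement. For $R$ near $R_1$, all the vectors $\zeta$ are therefore close to $\frac r2\hat\eta$. Since $\eta$ is isolated, they satisfy $\zeta/\|\zeta\|=\hat\eta$. Integrating \eqref{eq:D} gives $D(RE(a))=D(R)-\ip{\hat\eta}a$ for $R$ near $R_1$ and small $a$. Apply this to both sides of
\begin{equation*}
E(sa)E(sb)E(-sa)E(-sb)=E\big(s^2a\times b+o(s^2)\big).
\end{equation*}
It follows that $\ip{\hat\eta}{a\times b}=0$ for all $a,b$, which is impossible.

(b) By \eqref{eq:D}, $D$ is nondecreasing along $t\mapsto RE(ta)$ while $0<D<1$. A curve that starts in $O$ therefore stays in $O$. These curves are periodic, so $OE(ta)=O$ for all $t$. By \eqref{eq:in}, every normal is then orthogonal to $a$. Moreover, right multiplication by $E(ta)$ is an isometry that preserves $O$. It turns a normal $\eta$ at $R$ into a normal at $RE(ta)$ with direction $E(-ta)\eta$. These directions fill the plane orthogonal to $a$.
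\end{proof}

\begin{proof}[of Proposition~\ref{pr:gap}]
By \eqref{eq:gap}, the property $0\in\co A$ persists when one point of $A$ is moved within $\Lambda$ by less than $\sigma$ in the norm $\|\cdot\|_0$. If $\eta,-\eta\in\Lambda$, this makes $\eta$ isolated, which proves (a).

Call three points of $\Lambda$ a \emph{triangle} if a combination of them with positive coefficients vanishes. By (a), they span a plane. By persistence, all points of $\Lambda$ near a vertex lie in this plane. A vertex of two triangles in different planes would thus be isolated, and cannot exist.

For (b), we first find four points of $\Lambda$ that span $\Rn3$ and have a vanishing combination with positive coefficients. Take $\eta_1\in\Lambda$. By Carath\'eodory's theorem, $-\eta_1$ is a positive combination of linearly independent points of $\Lambda$. One point is excluded by (a), and with three we are done. With two, we obtain a triangle $\eta_1,\eta_2,\eta_3$ in a plane $P$. Choose $\eta_4,\eta_5\in\Lambda$ strictly on opposite sides of $P$. A positive combination $y$ of them lies in $P$, and $y\neq0$ by (a). Then $-y$ is a positive combination of one or two vertices of the triangle. One vertex would give a second triangle through that vertex, in a different plane. So two are needed, and together with $\eta_4,\eta_5$ they are the desired points.

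Rename them so that $\sum_{k=1}^4\lambda_k\eta_k=0$, with $\lambda_k>0$ and $\sum_k\lambda_k=1$. Any three are linearly independent, so \eqref{eq:gap} gives
\begin{equation*}
\lambda_l=\Big\|\sum\nolimits_{k\ne l}\lambda_k\eta_k\Big\|_0\ge(1-\lambda_l)\sigma,\quad l=1,\dots,4 .
\end{equation*}
If $\sigma\ge\frac13$, then all $\lambda_l\ge\frac14$. They all equal $\frac14$, and $\eta_4=-\eta_1-\eta_2-\eta_3$. The same argument applies when $\eta_4$ is replaced by any nearby point of $\Lambda$. Hence $\eta_4$ is isolated, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{pr:hull}}\label{app:hull}
The gyroscopic term does not change $\ip\omega{J\omega}$. By (A1), an agent that starts at rest therefore stays, on a bounded time interval, in a compact set independent of its input and of $J\in\Jk$. An agent at rest with $a_{ii}=1$ remains at rest, so any elementary network can be delayed.

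(a) Let $\rho>0$. For each of the finitely many values $R'$ of the input, some agent of some elementary network satisfies $\theta(R',R_i(t))<\rho$ on a time interval of positive length. Divide $[0,T]$ into pieces on which the input is constant and which are shorter than all these intervals. Fix a large $t_0$. For each piece, take a separate copy of the corresponding network, delayed so that its interval covers the piece shifted by $t_0$. Add one agent that rests until $t_0$ and then uses the designated agents, in turn, as its neighbor. The union is an elementary network. By Gronwall's inequality, the error of the added agent tends to zero with $\rho$.

(b) Fix $J$. Let $\mathcal A$ be the closure of the set of states reached by the followers in (a) with inertia $J$. By (a), all states in $\mathcal A$ have their attitude in $C$. Also, $\mathcal A$ is positively invariant under each constant input in $C$. Call $R\in C$ \emph{settled} if $(\tilde R,0,0)\in\mathcal A$ whenever $\theta(R,\tilde R)=0$. All points of $V$ are settled.

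We claim that there is $\rho>0$ such that, if $R$ is settled, $R'\in C$ and $\theta(R,R')<\rho$, then $R'$ is settled. In the complete case, apply the input $R'$ and use (A2) and the closedness of $\mathcal A$. The radius $\rho$ is uniform because the dynamics are invariant under left multiplication.

In the incomplete case, let $n':=R'\bar n$. An attitude whose direction $n$ lies in the open hemisphere around $n'$ has a unique form $P(n)R'E(\psi\bar n)$. Here $P(n)$ is the shortest rotation from $n'$ to $n$, and $\psi\in\mathbb R/2\pi\mathbb Z$. Apply the input $R'$ to the circle of initial states $(RE(\varphi\bar n),0,0)\in\mathcal A$. By (A2), for small $\rho$ these solutions stay in the hemisphere, and $(n,\omega,z)\to(n',0,0)$ uniformly in $\varphi$. The circle map $\varphi\mapsto\psi(t)$ has degree one at $t=0$, hence at all times, and so it is onto. Letting $t\to\infty$ shows that $(R'E(\psi\bar n),0,0)\in\mathcal A$ for every $\psi$. This proves the claim.

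The set $C$ is the closure of a path connected set, so the claim implies that all its points are settled. By left invariance, $R\in C$ and $RQ\in C$ then imply $R\,\Phi_J(t,Q)\in C$. Right multiplications are homeomorphisms, so the same implication holds for the interior $O$.

\section{Proof of Proposition~\ref{pr:cyc}}\label{app:cyc}
Let the graph be constant between the instants $0=t_0<\dots<t_K=T$. Measure states in the ambient Euclidean norm. On $[0,T]$, all states of all elementary networks lie in a compact set. Let $B$ be its diameter, and let $L$ be a Lipschitz constant of an agent's vector field there, with respect to both its own and its neighbor's state.

A \emph{$\rho$-copy of $i$ up to $t$} is an agent with the inertia and the initial state of $i$ whose state is $\rho$-close to that of $i$ on $[0,t]$. We show by induction on $l$ that, for all $\rho>0$ and $M\in\mathbb N$, some network of directed cycles contains disjoint families of $M$ such copies up to $t_l$, one family for each $i$. The case $l=0$ is trivial.

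Let $\pi(i)$ be the agent with $a_{i\pi(i)}=1$ on $[t_l,t_{l+1})$. Take a network with $MN(n+1)$ $\rho'$-copies of each agent up to $t_l$, where $\rho'\le\rho$. At time $t_l$, form $M$ chains for each $i$, all disjoint. Each consists of copies of $i,\pi(i),\dots,\pi^n(i)$, and each member has the next one as its neighbor. Join the chains and the unused agents into one directed cycle.

Let $f_q$ be the distance between member $q$ of a chain and the original agent $\pi^q(i)$. Then $f_n\le B$, and $f_q(t)\le\rho'+L\int_{t_l}^t(f_q+f_{q+1})$ for $q<n$. Thus $f:=\max_{q<n}2^{-q}f_q$ satisfies $f(t)\le\rho'+L\int_{t_l}^t(3f+2^{1-n}B)$. By Gronwall's inequality,
\begin{equation*}
f_0(t)\le\big(\rho'+2^{1-n}LBT\big)\exp(3LT).
\end{equation*}
This is less than $\rho$ for large $n$ and small $\rho'$. The first members of the chains are then the required copies up to $t_{l+1}$.

The estimate does not depend on the neighbor of the last member of a chain. The chains and the unused agents may therefore also be joined into a directed path that ends at an agent resting at $I$.

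\end{document}
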